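# Which Causal Graphs Converge to a Hawkes Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for latent time series usually rest on independent noise. To reach point processes, it has been proposed to replace a Hawkes process by independent-noise autoregressions that converge weakly to it. We determine which causal graphs these autoregressions can have. A graph $G$ occurs if and only if every set of event types with a common ancestor in the Hawkes graph also has one in $G$. In particular, every directed path through all the types occurs, in any order. The approximations can be taken stable, non-Gaussian and of finite order, with all cumulants converging. More generally, for each graph we characterize the stationary point processes with finite moments that arise as limits. The main step is that every stationary infinitely divisible sequence of finite variance is a limit of causal autoregressions, together with its finite moments. As a consequence, causal direction in autoregressions of unrestricted order cannot be tested at a fixed level, even against a first-order alternative with Laplace noise.

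## 1 Introduction

Independent non-Gaussian noise is one of the main tools for recovering causal structure from data. It turns cumulants into sums of rank-one tensors, from which mixing maps and causal coefficients can be read. Event data, such as neural spikes, trades and mutations, do not come with such noise. The innovations of a Hawkes process are uncorrelated, but their conditional variance depends on the past.

Ren, Wang and Huang (2026) propose a way across this gap. They introduce a *weakly convergent equivalent class* of discrete-time models that tend to the latent Hawkes process as the mesh shrinks. They take these models to be linear autoregressions with independent noise, and they study identifiability through the cumulants of those autoregressions. The conclusions transfer to the point process only if members of the class share its causal structure. This leads us to ask *whether the class contains any independent-noise autoregressions, and which causal graphs they can have*.

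Convergence can be required of the process together with its intensity, as in their Definition 2, or of the process alone, as in their Lemmas 1 and 2. We settle both versions. The first has no such members unless the limit is Poisson. The second has members with almost any graph.

**Contributions.**

- For every directed graph, we give a necessary and sufficient condition for a stationary point process with finite moments to be a limit of autoregressions with that graph (Theorem 2). For Hawkes processes it is a condition on common ancestors (Theorem 3). Requiring all cumulants to converge does not change the answer.
- At a fixed mesh, we show that the closure of the causal autoregressions contains all stationary infinitely divisible sequences of finite variance, with any prescribed rooted graph (Theorem 1). This yields an impossibility result for testing causal direction (Corollary 2).
- We show that approximations of a non-Poisson Hawkes process that match four moments in the limit must become ill-conditioned. In particular, the discretized true kernel fails for every choice of independent noise (Theorem 4).

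## 2 Related Work

**Representations of Hawkes processes.** Hawkes and Oakes (1974) gave the Poisson cluster representation. Kirchner (2016) obtained Hawkes processes as limits of INAR($\infty$) sequences, and Jin and Huang (2025) use a linear autoregressive form for causal discovery. Both approximations keep the true kernel. Their autoregressive residuals are uncorrelated but not independent, so our results do not affect them. Petrillo (2026) answers a different representation question, namely when a Hawkes process is a Cox process.

**Closures of linear models and causal direction.** The closest work is by Bickel and Bühlmann (1996, 1997). They determine the closure of the scalar moving averages and find that it contains Poisson sums of independent copies of stationary processes. Their second paper also has results on the closure of scalar autoregressions. We borrow their device of driving a very long filter with very rare noise, on which Appendix A is based.

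Two further constraints arise here. A causal autoregression needs a filter with no zeros in the unit disc, and a prescribed graph forces different noise sources to share edges. To our knowledge, the graph characterization is new, and Theorem 1 is new even in one dimension. The zero-free construction is inspired by Hardy martingales (Garling, 1988).

Non-Gaussian noise identifies structural autoregressions (Hyvärinen et al., 2010) and the direction of time (Peters et al., 2009; Bauer et al., 2016). Those results concern exact equality of laws, while ours concern limits. Related obstacles to inference are known for unrestricted distributed lags (Sims, 1972), conditional independence (Shah and Peters, 2020), and non-Gaussian models with latent confounders (Genin, 2021). Corollary 2 holds within linear non-Gaussian models without confounding.

## 3 Problem Setup: Autoregressive Approximation of Point Processes

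### 3.1 Preliminaries and notations

A *graph* is a directed graph on $[p]=\{1,\dots,p\}$. Cycles are allowed. Dependence of a coordinate on its own past is unrestricted and is not recorded as an edge. Let $\mathrm{de}_G(r)$ be the set of vertices reachable from $r$, including $r$, and put
$$V_r=\{x\in\mathbb R^p: x_i=0\text{ for }i\notin \mathrm{de}_G(r)\}.$$
A set *has a common ancestor* if it lies in some $\mathrm{de}_G(r)$. The graph is *rooted* if $[p]$ has a common ancestor.

Let $\mathcal W$ be the algebra of real power series $h=\sum_{k\ge0}h_kz^k$ with absolutely summable coefficients. The variable $z$ acts on sequences as the backshift. For scalar, vector or matrix series, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ always denote norms of the *array of coefficients*. Thus $\|gh\|_s\le\|g\|_1\|h\|_s$. A series is *zero-free* if it has no zero in the closed unit disc. By Wiener's lemma, this is equivalent to invertibility in $\mathcal W$. We write $\mathbb I$ for the identity matrix and $e_r$ for its columns.

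For families of random vectors, $X^n\Rightarrow X$ means convergence of finite-dimensional distributions. For $q\in\{2,3,\dots,\infty\}$, we write $X^n\to_q X$ if, in addition, all joint moments of finite order at most $q$ exist and converge. For stationary sequences this convergence is metrizable, so approximations can be composed. The case $q=2$ is convergence in the Mallows metric on every finite window.

### 3.2 Two generative models

A Hawkes process $N=(N_1,\dots,N_p)$ has conditional intensity
$$\lambda^i_t=\mu_i+\sum_j\int_{(-\infty,t)}\phi_{ij}(t-s)\,N_j(ds).$$
Its graph $\Gamma$ has an edge $j\to i$ when $i\ne j$ and $\int\phi_{ij}>0$.

**Assumption 1.** Every $\mu_i$ is positive. The kernel $\Phi=(\phi_{ij})$ is nonnegative, integrable and zero on the negative axis. The spectral radius of $\int\Phi$ is less than one, and $N$ is the stationary version with finite intensity.

**Definition 1 (Autoregression).** An *autoregression* is the stationary solution $Z=(\mathbb I-A)^{-1}(U+\epsilon)$ of
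$$Z_k=U+\sum_{l\ge1}A_lZ_{k-l}+\epsilon_k .$$
Here $A\in\mathcal W^{p\times p}$, $A(0)=0$, and $\det(\mathbb I-A)$ is zero-free. The variables $\epsilon^i_k$ are centered and mutually independent, and their laws do not depend on $k$. The graph has an edge $j\to i$ when $i\neq j$ and $A^{ij}\ne0$. The order is finite if $A$ is a polynomial.

All intervals are bounded and of the form $(a,b]$. An autoregression $Z^n$ at mesh $\Delta_n$ is compared with a point process through the sums
$$Z^n(I)=\sum_{k:\,k\Delta_n\in I}Z^n_k .$$
The statements $Z^n\Rightarrow N$ and $Z^n\to_qN$ refer to these interval-indexed families, with $\Delta_n\to0$.

## 4 Approximation Theory

We first work at a fixed mesh, then pass to continuous time and specialize to Hawkes processes. We next show what cannot converge, and end with the consequences for inference. All proofs are in Appendices A–C.

### 4.1 Approximating infinitely divisible sequences

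**Definition 2 ($G$-divisibility).** A random element of $(\mathbb R^p)^m$ is *$G$-divisible* if it has the law of $Y^1+\dots+Y^p$, where the $Y^r$ are independent and infinitely divisible, and $Y^r\in V_r^m$. A sequence or point process is $G$-divisible if all its finite-dimensional distributions are.

For rooted $G$, this is ordinary infinite divisibility.

**Theorem 1 (Approximation with a prescribed graph).** *Let $X$ be a stationary $G$-divisible sequence with finite moments up to order $q\in\{2,3,\dots,\infty\}$. There are finite-order autoregressions $Z^n$ with graph exactly $G$ such that $Z^n\to_qX$. Each noise coordinate can be taken to be a nonzero multiple of a nondegenerate centered Poisson variable.*

The theorem rests on two deterministic lemmas. The first says that many widely spaced copies of any filter are close to a zero-free filter.

**Lemma 1 (Zero-free filters).** *Let $P_1,\dots,P_d$ be real polynomials. There is a constant $C$ with the following property. For every large $M$ there are a polynomial $Q=\sum_{m=1}^Mz^{L_m}$, with $L_{m+1}-L_m\ge M$, and zero-free $h_1,\dots,h_d\in\mathcal W$ such that*
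$$\|h_i\|_\infty\le C,\qquad \|h_i-QP_i\|_2^2\le CM\,\frac{\log\log M}{\log M}.$$

The second lets several sources use one edge without interfering.

**Lemma 2 (Separating filters).** *For $n\ge2$ and $r\in[p]$, put $M_r=n^{3r}$ and $Q_r=\sum_{m=0}^{M_r-1}z^{mn}$. There are real polynomials $b_1,\dots,b_p$ such that*
$$\|b_r\|_1\le2,\qquad \|b_rb_s\|_1\le \frac4n\ \ (r\ne s),\qquad \|(b_s-\mathbf 1_{s=r})Q_r\|_2\le3\sqrt{M_r/n}\ \ (\text{all }r,s).$$

**The intuition.** An infinitely divisible sequence is approximately a Poisson superposition of fixed patterns. A finite window cannot tell whether patterns arrive singly, or in widely spaced batches of $M$ at $1/M$ times the rate.

Build the filter of a batch by adding one pattern at a time. At a random frequency, the partial sums behave like a planar random walk. By Rouché's theorem, no zero is created as long as each step is smaller than the current distance from the origin. A planar walk is rarely near the origin, so the dangerous steps can be suppressed at little cost. Finally, batches of very different lengths occupy nearly disjoint sets of frequencies, so one edge can filter each source differently.

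### 4.2 Characterizing the weakly convergent class

In continuous time, the sufficient condition is also necessary.

**Theorem 2 (Point process limits).** *Let $N$ be a stationary $p$-type point process whose counts have finite moments of all orders. For every graph $G$, the following are equivalent.*

*(a) $Z^n\Rightarrow N$ for some autoregressions $Z^n$ with graph $G$ and some meshes $\Delta_n\to0$.*

*(b) $N$ is $G$-divisible.*

*(c) For every sequence $\Delta_n\to0$, there are finite-order autoregressions $Z^n$ with graph $G$ and non-Gaussian noise coordinates such that $Z^n\to_\infty N$.*

**Theorem 3 (Graphs in the class of a Hawkes process).** *Under Assumption 1, statements (a)–(c) hold if and only if every set with a common ancestor in $\Gamma$ has a common ancestor in $G$.*

Every rooted graph therefore occurs for every Hawkes process. The process with graph $1\to2\to3$ is a limit, with all its cumulants, of autoregressions with graph $3\to2\to1$. No edge, missing edge or ancestral relation between two types is shared by the whole class.

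Unrooted graphs also leave much freedom. If $\Gamma$ consists of the four edges from $\{1,2\}$ to $\{3,4\}$, both edges into $4$ can be replaced by the single edge $3\to4$. In general, two graphs have the same limits in Theorem 2 exactly when the same sets have common ancestors in both. If they do, Definition 2 is the same for both. If they do not, a Hawkes process on one of the graphs separates them.

### 4.3 What cannot converge

The discrete analogue of the intensity is $\lambda^n=Z^n-\epsilon^n$.

**Theorem 4 (Obstructions).** *Let $N$ satisfy Assumption 1 with $\int\Phi\ne0$.*

*(i) No autoregressions satisfy $\big(Z^n(I),\lambda^n(I)\big)_I\Rightarrow\big(N(I),\int_I\lambda_t\,dt\big)_I$.*

*(ii) If autoregressions with coefficients $A^{(n)}$ satisfy $Z^n\to_4N$, then*
$$\|\mathbb I-A^{(n)}\|_1\,\|(\mathbb I-A^{(n)})^{-1}\|_1\to\infty.$$

For the natural choice $A_l=\int_{(l-1)\Delta}^{l\Delta}\Phi$, the product in (ii) does not depend on $\Delta$. So the true kernel, driven by independent noise, cannot reproduce the first four cumulants of $N$. By Theorem 3, other kernels with a wrong graph can reproduce all of them.

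### 4.4 From approximation to testability

The ambiguity passes to mixed observations, and extends to the mixing matrix.

**Corollary 1 (Mixing).** *Let $N$ satisfy Assumption 1.*

*(i) If $Z^n\to_\infty N$ and $f$ is continuous with polynomial growth, then $(f(Z^n(I)))_I\to_\infty(f(N(I)))_I$.*

*(ii) Let $F\in\mathbb R^{d\times p}$ and $F'\in\mathbb R^{d\times p'}$ satisfy $\operatorname{range}F\subseteq\operatorname{range}F'$. For every rooted graph $G$ on $[p']$, there are finite-order non-Gaussian autoregressions with graph $G$ such that $F'Z^n\to_\infty FN$.*

The last result concerns ordinary time series.

**Corollary 2 (No test of direction).** *Let $X$ be a stationary infinitely divisible sequence of finite variance such that $(X_1,\dots,X_T)$ has a density. Let $G$ be rooted. Suppose a test based on $T$ consecutive observations has level $\alpha$ over all finite-order autoregressions with graph $G$ and non-Gaussian noise coordinates. Then its power at $X$ is at most $\alpha$.*

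For example, let $X^1_k=\xi_k$ and $X^2_k=aX^1_{k-1}+\zeta_k$, with independent Laplace noises. However large $a$ and $T$ are, no valid test of the hypothesis that the only edge is $2\to1$ has power above its level. The same holds for centered gamma noise, logistic noise, and Student noise of finite variance, since these laws are infinitely divisible. Applying the corollary to $(X_{-k})$ gives the same conclusion for the direction of time.

## 5 Concluding Remark

Weak convergence of independent-noise autoregressions to a Hawkes process constrains their graph only through common ancestors. Convergence of all cumulants adds no constraint. Identifiability at each mesh therefore cannot be transferred to the limit by convergence alone. This does not affect identifiability within the Hawkes model itself, or inference for autoregressions of bounded order.

Our approximations are real-valued and have signed coefficients, and we give no bound on their order. We have not determined what happens when the coefficients must be nonnegative and the moments must converge. At a fixed mesh, Theorem 1 gives a sufficient condition only.

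## Appendix A. Useful Lemmas

### A.1 Filters driven by Poisson noise

For $h\in\mathcal W^p$ and $\beta>0$, let $Y(h,\beta)=h(z)\xi$, where the scalars $\xi_k$ are i.i.d. centered Poisson variables of variance $\beta$. In sums of such processes, the terms are independent.

Fix a window length $w$. A *probe* is a function on $(\mathbb R^p)^w$ that is either $\varphi(x)=e^{\mathrm i\langle\theta,x\rangle}-1-\mathrm i\langle\theta,x\rangle$ or a monomial of degree at least two. With $h_k=0$ for $k<0$, put
$$S_\varphi(h)=\sum_{k\in\mathbb Z}\varphi(h_{k+1},\dots,h_{k+w}).$$
The log-characteristic function of a window of $Y(h,\beta)$, and its cumulants of order at least two, are the numbers $\beta S_\varphi(h)$. Convergence of these numbers for all windows and probes thus gives $\to_\infty$.

The functional $S_\varphi$ is shift invariant. It is additive over blocks of coefficients separated by at least $w$ zeros. Since $|\nabla\varphi(x)|\le C|x|$ on bounded sets, Cauchy–Schwarz gives
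$$|S_\varphi(g)-S_\varphi(h)|\le C_{\varphi,K}\|g-h\|_2\,(\|g\|_2+\|h\|_2)\quad\text{if }\|g\|_\infty,\|h\|_\infty\le K.\tag{A.1}$$

**Lemma A.1 (Batching).** *Let $g\in\mathcal W^p$. Let $Q_n$ be a sum of $M_n$ distinct powers of $z$, with the smallest gap between exponents tending to infinity; $Q_n=1$ is allowed. Suppose $f_n\in\mathcal W^p$ satisfy*
$$\sup_n\|f_n\|_\infty<\infty,\qquad \|f_n-Q_ng\|_2=o(\sqrt{M_n}).$$
*Then $Y(f_n,\beta/M_n)\to_\infty Y(g,\beta)$.*

*Proof.* Fix $\eta\in(0,1)$ and a truncation $\tilde g$ of $g$ with $\|g-\tilde g\|_1\le\eta$. For large $n$,
$$S_\varphi(Q_n\tilde g)=M_nS_\varphi(\tilde g),\qquad\|f_n-Q_n\tilde g\|_2\le2\eta\sqrt{M_n}.$$
Also $\|Q_n\tilde g\|_\infty\le\|g\|_1$ and $\|Q_n\tilde g\|_2\le\sqrt{M_n}\|g\|_1$. Apply (A.1) to the pairs $(f_n,Q_n\tilde g)$ and $(g,\tilde g)$. This gives $|S_\varphi(f_n)/M_n-S_\varphi(g)|\le C\eta$, with $C$ independent of $n$ and $\eta$. ∎

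**Lemma A.2 (Reduction to finite patterns).** *If $X$ is as in Theorem 1 and centered, it is a $\to_q$ limit of processes $\sum_rY(P^r,\beta_r)$, where $P^r$ is a polynomial with coefficients in $V_r$.*

*Proof.* Let $W^{(s)}$, $s\in\mathbb Z$, be independent blocks whose law is the $1/T$ convolution power of the law of $(X_1,\dots,X_T)$. Extend them by zero outside $\{1,\dots,T\}$, and set $X^T_k=\sum_sW^{(s)}_{k-s}$.

Consider the log-characteristic function, or a cumulant of order at most $q$, of a window of length $w\le T$. Exactly $T-w+1$ blocks cover the window, and each contributes $1/T$ times the value for $X$. Another $2(w-1)$ blocks meet the window, and each contributes $1/T$ times a value that does not depend on $T$. Hence $X^T\to_qX$.

Now fix $T$. By $G$-divisibility, a block is a sum of independent infinitely divisible vectors in the spaces $V_r^T$. Independent summands inherit finite moments from their sum, and we may center them. Let the $r$th summand have Gaussian covariance $\sum_lv_lv_l^\top$, with $v_l\in V_r^T$, and Lévy measure $\nu$. Then $\int|x|^d\,d\nu<\infty$ for every finite $d$ with $2\le d\le q$ (Sato, 1999, Theorem 25.3). Its log-characteristic function and its cumulants of these orders are
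$$\tfrac12\sum_lv_l^\top\nabla^2\varphi(0)v_l+\int\varphi\,d\nu=\lim_{n\to\infty}\int\varphi\,d\nu_n,\qquad \nu_n=n^2\sum_l\delta_{v_l/n}+\nu|_{\{1/n\le|x|\le n\}},$$
for the corresponding probes $\varphi$.

Each $\nu_n$ is finite and compactly supported. It is therefore a weak limit of measures $\beta\sum_{a=1}^K\delta_{x_a}$, with atoms in a fixed compact subset of $V_r^T$. Repeated atoms and the atom $0$ are allowed.

Regard each $x_a$ as a polynomial. A window of $X^T$ involves finitely many blocks, so the $r$th part of $X^T$ is a $\to_q$ limit of processes $\sum_aY(x_a,\beta)$. On windows of length $w$, such a process has the law of $Y(\sum_az^{aL}x_a,\beta)$ as soon as $L\ge T+w$. Let $L\to\infty$. ∎

### A.2 Hawkes clusters

Under Assumption 1, $N$ has the following representation (Hawkes and Oakes, 1974). Immigrants of type $j$ arrive as independent Poisson processes of rates $\mu_j$. Each event of type $j$ at time $s$ independently has children of type $i$ according to a Poisson process of intensity $\phi_{ij}(\cdot-s)$.

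Let $\mathcal C_j$ be the cluster of an immigrant of type $j$ at time $0$, including the immigrant. Its size is the total progeny of a subcritical Poisson branching process, so it has all moments. Count vectors of $N$ are compound Poisson, with finite cumulants
$$\operatorname{cum}\big(N_{i_1}(I_1),\dots,N_{i_d}(I_d)\big)=\sum_j\mu_j\int\mathbb E\prod_{l=1}^d\mathcal C_j^{i_l}(I_l-s)\,ds .$$
Cluster counts are nonnegative integers. Keeping only an immigrant and its children, we obtain
$$\operatorname{cum}\big(N_j(I),N_j(I),N_i(J),N_i(J)\big)\ge\operatorname{Cov}\big(N_j(I),N_i(J)\big)\ge\mu_j\int_I\int_J\phi_{ij}(t-s)\,dt\,ds.\tag{A.2}$$

## Appendix B. Proof of Supporting Results

### B.1 Proof of Lemma 1

Let $\sigma$ be normalized Lebesgue measure on the unit circle $\mathbb T$. Our coefficient norms extend to functions on $\mathbb T$ through their Fourier coefficients, and $\|\cdot\|_2$ is then the norm of $L^2(\sigma)$. Choose $R\ge1$ with $R>\max_i\max_{\mathbb T}|P_i|$. Put $c=\sqrt{M/\log M}$, and take $M$ so large that $c>2R$.

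**Step 1: a unimodular factor with small coefficients.** For $a>0$, let
$$\Theta(z)=\exp\Big(-a\,\frac{1+z}{1-z}\Big).$$
This function is bounded and has no zeros in the open disc. Its coefficients are real, and its boundary values are $e^{-\mathrm ia\cot(\theta/2)}$. Its $k$th coefficient is
$$\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i(a\cot(\theta/2)+k\theta)}\,d\theta .$$
Since $|\cot'''|\ge2$, the third derivative of the phase has modulus at least $a/4$. Van der Corput's lemma states that $|\psi'''|\ge\tau$ on an interval implies $|\int e^{\mathrm i\psi}|\le C\tau^{-1/3}$ there, with $C$ absolute (Stein, 1993, Chapter VIII). Hence $\|\Theta\|_\infty=O(a^{-1/3})$. Fix $a$ so that $\|c\Theta\|_\infty\le1$.

**Step 2: adding one pattern at a time.** We treat all indices $i$ simultaneously, with common exponents $L_m$, and drop $i$ from the notation. We construct real zero-free polynomials $u_0=c,u_1,\dots,u_M$.

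Given $u_{m-1}$, put
$$E_m=\{z\in\mathbb T:|u_{m-1}(z)|\ge2R\}.$$
Let $T_m$ be a Fejér mean of $\overline\Theta P\mathbf 1_{E_m}$. That function commutes with complex conjugation, so $T_m$ is a trigonometric polynomial with real coefficients. Positivity of the Fejér kernel gives $|T_m|<R$.

The compact set $\{|u_{m-1}|\le R\}\subseteq\mathbb T$ is disjoint from the compact set $E_m$, so the Fejér means tend to zero uniformly on it. Also $\min_{\mathbb T}|u_{m-1}|>0$. A mean of high enough order therefore satisfies
$$|T_m|<|u_{m-1}|\ \text{ on }\mathbb T,\qquad\|\Theta T_m-P\mathbf 1_{E_m}\|_2\le1/M.\tag{B.1}$$

Next let $F_m$ be a symmetric Fourier partial sum of $P\mathbf 1_{E_m}$, of order at least $\deg P$, with $\|F_m-P\mathbf 1_{E_m}\|_2\le1/M$. Then $P-F_m$ is a partial sum of $P\mathbf 1_{\mathbb T\setminus E_m}$, so
$$\|F_m\|_\infty\le R,\qquad\|F_m-P\|_2^2\le R^2\sigma(\mathbb T\setminus E_m).\tag{B.2}$$

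Let $K_m$ bound the orders of $T_m$ and $F_m$ for all $i$. With $L_0=K_0=0$, choose $L_m\ge L_{m-1}+K_{m-1}+K_m+M$. The ranges $[L_m-K_m,L_m+K_m]$ are then disjoint and positive. Set
$$u_m=u_{m-1}+z^{L_m}T_m .$$
This is a polynomial with $u_m(0)=c$. It is zero-free by (B.1) and Rouché's theorem.

**Step 3: few steps are suppressed.** Since $u_m$ is zero-free, the mean value property gives $\int\log|u_m/c|\,d\sigma=0$. By orthogonality, $\|u_m\|_2^2\le c^2+MR^2$. Jensen's inequality now yields, for $0\le m<M$,
$$\sigma(\mathbb T\setminus E_{m+1})\log\frac c{2R}\le\int\log^-\Big|\frac{u_m}c\Big|\,d\sigma=\int\log^+\Big|\frac{u_m}c\Big|\,d\sigma\le\frac12\log\Big(1+\frac{\|u_m\|_2^2}{c^2}\Big).$$
The right side is at most $\frac12\log(2+R^2\log M)$. Hence $\sigma(\mathbb T\setminus E_m)\le C\log\log M/\log M$ for all $m$.

**Step 4: the filter.** By (B.1) and the choice of $F_m$,
$$\Theta u_M=c\Theta+\sum_{m=1}^Mz^{L_m}F_m+e,\qquad\|e\|_2\le2 .$$
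The ranges are disjoint, so (B.2) gives
$$\|\Theta u_M\|_\infty\le R+3,\qquad \|\Theta u_M-QP\|_2\le c+2+R\Big(\sum_m\sigma(\mathbb T\setminus E_m)\Big)^{1/2}.$$
Finally put $h(z)=\Theta(\rho z)u_M(z)$, with $\rho<1$ so close to $1$ that $\|h-\Theta u_M\|_2\le1$. Then $h\in\mathcal W$ is zero-free, and both claimed bounds follow. ∎

### B.2 Proof of Lemma 2

Write $y=z^n$ and define
$$a_l=n^{-l}\sum_{m=0}^{n^l-1}y^m,\qquad b_r=a_{3r-1}-a_{3r+1}.$$
Clearly $\|b_r\|_1\le2$.

We have $\|(y^m-1)a_{l'}\|_1\le2m/n^{l'}$. Averaging over $m<n^l$ gives $\|(a_l-1)a_{l'}\|_1\le1/n$ when $l<l'$. For $r<s$, the product
$$b_rb_s=\big[(a_{3r-1}-1)-(a_{3r+1}-1)\big](a_{3s-1}-a_{3s+1})$$
is a signed sum of four such terms. This proves the second bound.

Likewise $\|(y^m-1)Q_r\|_2\le\sqrt{2m}$, so
$$\|(a_l-1)Q_r\|_2\le\sqrt{2M_r/n}\qquad(l<3r).$$
In the other range,
$$\|a_lQ_r\|_2\le\|a_l\|_2\|Q_r\|_1=n^{-l/2}M_r\le\sqrt{M_r/n}\qquad(l>3r).$$
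In each of the cases $s<r$, $s=r$ and $s>r$, the series $(b_s-\mathbf 1_{s=r})Q_r$ is a difference of two of these terms. Since $2\sqrt2<3$, the third bound follows. ∎

## Appendix C. Proof of the Main Theory

### C.1 Proof of Theorem 1

The baseline $U=(\mathbb I-A(1))\mathbb EX_0$ restores the mean, so assume $X$ is centered. By Lemma A.2, we may take $X=\sum_rY(P^r,\beta_r)$.

**Step 1: one tree for each source.** Fix $r$. Choose a directed tree in $G$, rooted at $r$, that spans $\mathrm{de}_G(r)$. Let $d(i)<p$ be the depth of $i$ and $\pi(i)$ its parent. Apply Lemma 1 to the polynomials $z^{p-d(i)}P^r_i$ for $i\in\mathrm{de}_G(r)$. Put $g^r_i=z^{d(i)}h_i$ for these $i$, and $g^r_i=0$ otherwise.

Then $\|g^r\|_\infty\le C$ and $\|g^r-Qz^pP^r\|_2=o(\sqrt M)$. Lemma A.1 and shift invariance give
$$Y(g^r,\beta_r/M)\to_\infty Y(P^r,\beta_r)\qquad(M\to\infty).$$

Define $B_r\in\mathcal W^{p\times p}$ by $(B_r)_{i,\pi(i)}=zh_i/h_{\pi(i)}$ on the tree edges, and zero elsewhere. With $\gamma_r=h_r$, which is zero-free, we have
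$$B_r(0)=0,\qquad B_r^p=0,\qquad(\mathbb I-B_r)g^r=\gamma_re_r.\tag{C.1}$$
After renaming the rates, it suffices to approximate $\sum_rY(g^r,\beta_r)$ for *fixed* $g^r,B_r,\gamma_r$ of this form. Constants below depend on these objects but not on $n$.

**Step 2: superposing the trees.** Take $b_r$ and $Q_r$ from Lemma 2, and set
$$B=\sum_sb_sB_s .$$
Then $B(0)=0$, $\|B\|_1\le C$, and $B$ is supported on the edges of $G$.

Expand $B^p$. A word involving a single index vanishes by (C.1). Every other word contains a scalar factor $b_rb_s$ with $r\neq s$. Hence $\|B^p\|_1\le C/n$. For large $n$, the inverse
$$(\mathbb I-B)^{-1}=(\mathbb I+B+\dots+B^{p-1})(\mathbb I-B^p)^{-1}$$
therefore exists in $\mathcal W^{p\times p}$ and has bounded norm. This holds even if the union of the trees has cycles.

All zeros of $Q_r$ lie on $\mathbb T$. So $\tilde Q_r(z)=Q_r(\rho z)$ is zero-free for $0<\rho<1$, and we choose $\rho$ with $\|\tilde Q_r-Q_r\|_1\le1$. Put
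$$f^r=(\mathbb I-B)^{-1}e_r\gamma_r\tilde Q_r .$$
Since $\|\tilde Q_r\|_\infty\le1$, we have $\|f^r\|_\infty\le C$. By (C.1),
$$(\mathbb I-B)(f^r-Q_rg^r)=(\tilde Q_r-Q_r)\gamma_re_r+\sum_s(b_s-\mathbf 1_{s=r})Q_rB_sg^r .$$
Lemma 2 gives
$$\|f^r-Q_rg^r\|_2\le C\big(1+\sqrt{M_r/n}\big)=o(\sqrt{M_r}).$$
The exponents of $Q_r$ have gaps $n$. By Lemma A.1,
$$Z:=\sum_rY(f^r,\beta_r/M_r)\to_\infty\sum_rY(g^r,\beta_r)\qquad(n\to\infty).$$

**Step 3: autoregressive form.** Let $\xi$ be the vector of the $p$ centered Poisson noises, and let $D=\operatorname{diag}(\gamma_r\tilde Q_r)$. Then $(\mathbb I-B)Z=D\xi$, and $D$ is invertible in $\mathcal W^{p\times p}$. Define
$$\mathbb I-A=D(0)D^{-1}(\mathbb I-B),\qquad\epsilon=D(0)\xi .$$
We have $A(0)=0$ and $(\mathbb I-A)Z=\epsilon$, and $\mathbb I-A$ is invertible. Since $D$ is diagonal, $Z$ is an autoregression whose graph is contained in $G$.

Finally, approximate $A$ in $\|\cdot\|_1$ by polynomial matrices with zero constant term and graph exactly $G$, keeping the noise fixed. Invertibility is an open condition and inversion is continuous. Lemma A.1 with $Q_n=1$ shows that the resulting autoregressions converge to $Z$ with all moments. ∎

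### C.2 Proof of Theorem 2

Clearly (c) implies (a).

**(b) implies (c).** The bin counts $X^n_k=N(((k-1)\Delta_n,k\Delta_n])$ form a stationary $G$-divisible sequence. Weak convergence with all moments implies convergence in every Wasserstein distance of finite order. Theorem 1 therefore gives an autoregression $Z^n$ of the required kind, and a coupling, such that
$$\Big\|\sum_{|k|\le n/\Delta_n}|Z^n_k-X^n_k|\Big\|_{L^{2n}}\le1/n .$$
A stationary point process has no fixed atoms. So $X^n(I)\to N(I)$ almost surely and, by domination, in every $L^s$ with $s<\infty$. Hence $Z^n\to_\infty N$.

**(a) implies (b).** Drop $n$ from the coefficients and write $H=(\mathbb I-A)^{-1}$. Let $\tilde\epsilon^r_k$ be $\epsilon^r_k$ minus a median of its law. Then
$$Z^n(I)=\text{constant}+\sum_{r,k}c_{r,k}(I)\,\tilde\epsilon^r_k,\qquad c_{r,k}(I)=\sum_{t:\,t\Delta_n\in I}H_{t-k}e_r.\tag{C.2}$$
The matrix $\mathbb I-A(z)$ preserves the complex span of $V_r$, and so does its inverse. Thus $c_{r,k}(I)\in V_r$.

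We claim that the terms are uniformly negligible. That is, for all $i$, $I$ and $\eta>0$,
$$\sup_{r,k}\mathbb P\big(|c^i_{r,k}(I)\tilde\epsilon^r_k|>\eta\big)\to0.\tag{C.3}$$

We use an elementary fact. Let $W,W'$ be independent, let $W$ have median $0$, and suppose $\mathbb P(|W+W'|>\gamma)\le\alpha<1/2$. By Fubini, some closed interval of length $2\gamma$ carries mass at least $1-\alpha$ for $W$. It must contain the median, so $\mathbb P(|W|>2\gamma)\le\alpha$.

Split $I$ into $J$ equal intervals $I'$. By (a),
$$\alpha_n:=\max_{I'}\mathbb P\big(|Z^n_i(I')|\ge\eta/(2J)\big)\le\max_{I'}\mathbb P(N_i(I')\ne0)+o(1)\le\frac{\mathbb EN_i(I)}J+o(1).$$
For large $J$ and then large $n$, the fact gives $\mathbb P(|c^i_{r,k}(I')\tilde\epsilon^r_k|>\eta/J)\le\alpha_n$ for all $r,k,I'$. For each $(r,k)$, some piece satisfies $|c^i_{r,k}(I')|\ge|c^i_{r,k}(I)|/J$. The supremum in (C.3) is therefore at most $\alpha_n$. Letting $n\to\infty$ and then $J\to\infty$ proves the claim.

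Fix intervals $I_1,\dots,I_m$. After discarding tails that tend to zero in probability, (C.2) writes $(Z^n(I_l))_{l\le m}$ as a constant plus a finite sum of independent, uniformly negligible vectors. Each vector lies in some $V_r^m$.

We now apply the classical theorem on null arrays (Kallenberg, 2002, Chapter 15). A weak limit of such sums is infinitely divisible, and its Lévy measure is the vague limit, away from $0$, of the sums of the laws of the terms. So the Lévy measure of $(N(I_l))_{l\le m}$ is carried by the closed set $\bigcup_rV_r^m$.

This vector is nonnegative, so it has no Gaussian part. Split its Lévy measure among the subspaces $V_r^m$. Its constant term can be split too, because $e_i\in V_i$. Thus it is $G$-divisible. ∎

### C.3 Proof of Theorem 3

By Appendix A.2, $N$ has all moments, so Theorem 2 applies. The clusters with immigrants of type $j$ form an infinitely divisible process containing only types in $\mathrm{de}_\Gamma(j)$. These $p$ processes are independent. If each $\mathrm{de}_\Gamma(j)$ lies in some $\mathrm{de}_G(r)$, grouping them shows that $N$ is $G$-divisible.

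Conversely, fix $j$. For large $T$, the cluster $\mathcal C_j$ has positive probability of containing every type of $\mathrm{de}_\Gamma(j)$ by time $T-1$. Considering immigrants in $(0,1]$, we see that the Lévy measure of $N((0,T])$ charges vectors whose support is $\mathrm{de}_\Gamma(j)$. If $N$ is $G$-divisible, this measure is carried by $\bigcup_rV_r$. Hence $\mathrm{de}_\Gamma(j)\subseteq\mathrm{de}_G(r)$ for some $r$. ∎

### C.4 Proof of Theorem 4

Choose $i,j$, possibly equal, with $\int\phi_{ij}>0$.

**(i)** The differences $Z^n(I)-\lambda^n(I)=\epsilon^n(I)$ are independent over disjoint intervals. Joint convergence would pass this property to $N(I)-\int_I\lambda_t\,dt$. The count $N(I)$ is the sum of the jumps of this compensated process in $I$. So $N$ would have independent increments. This contradicts (A.2) for $I=(-T,0]$, $J=(0,T]$ and large $T$.

**(ii)** Drop $n$ from the notation, and let $H=(\mathbb I-A)^{-1}$. Constants $C$ are independent of $n$ and of the resolution $\delta$ introduced below.

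Let $m=\lfloor1/\Delta\rfloor$. Since $\epsilon=(\mathbb I-A)(Z-\mathbb EZ)$, Minkowski's inequality and stationarity give
$$\Big\|\sum_{k=1}^m\epsilon^r_k\Big\|_{L^4}\le\|\mathbb I-A\|_1\max_s\big\|Z_s((0,1])-\mathbb EZ_s((0,1])\big\|_{L^4}\le C\|\mathbb I-A\|_1 .$$
Fourth cumulants add over independent terms, so
$$|\kappa_4(\epsilon^r_0)|\le C\Delta\|\mathbb I-A\|_1^4.\tag{C.4}$$

Fix $\delta>0$, take $n$ so large that $\Delta\le\delta$, and put $I_l=(l\delta,(l+1)\delta]$. In the notation of (C.2),
$$\chi_l:=\operatorname{cum}\big(Z_j(I_0),Z_j(I_0),Z_i(I_l),Z_i(I_l)\big)=\sum_{r,k}\kappa_4(\epsilon^r_0)\,c^j_{r,k}(I_0)^2\,c^i_{r,k}(I_l)^2 .$$
For $a\in\mathbb Z$, let $v_a$ be the sum of the absolute entries of all $H_t$ with $|t\Delta-a\delta|<\delta$. Then $\sum_av_a\le2\|H\|_1$. At most $2\delta/\Delta$ indices $k$ have $k\Delta\in I_{-a}$, and for these every entry of $c_{r,k}(I_l)$ has modulus at most $v_{a+l}$. With (C.4), this gives
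$$|\chi_l|\le C\delta\|\mathbb I-A\|_1^4\sum_av_a^2v_{a+l}^2 .$$
Taking square roots and summing,
$$\sum_l|\chi_l|^{1/2}\le C\sqrt\delta\,\|\mathbb I-A\|_1^2\sum_{l,a}v_av_{a+l}\le C\sqrt\delta\,\|\mathbb I-A\|_1^2\|H\|_1^2.\tag{C.5}$$

For a lower bound, put $\psi=\min(\phi_{ij},1)$ and $w_l=\int_{I_0}\int_{I_l}\psi(t-s)\,dt\,ds$. Then $w_l\le\delta^2$ and $\sum_lw_l=\delta\int\psi$. By moment convergence, (A.2) and Fatou's lemma,
$$\liminf_n\sum_l|\chi_l|^{1/2}\ge\sqrt{\mu_j}\sum_l\sqrt{w_l}\ge\sqrt{\mu_j}\sum_l\frac{w_l}\delta=\sqrt{\mu_j}\int\psi>0 .$$
Comparison with (C.5) gives $\liminf_n\|\mathbb I-A\|_1\|H\|_1\ge c\,\delta^{-1/4}$, with $c>0$ independent of $\delta$. Let $\delta\to0$. ∎

### C.5 Proof of Corollaries 1 and 2

**Corollary 1.** Part (i) follows from the continuous mapping theorem and uniform integrability. For (ii), write $F=F'R$ for a matrix $R$. The family $RN$ is infinitely divisible, hence $G$-divisible because $G$ is rooted. The proof that (b) implies (c) applies unchanged to the sequences $RX^n$. It gives $Z^n\to_\infty RN$, and so $F'Z^n\to_\infty FN$. ∎

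**Corollary 2.** Take $Z^n\to_2X$ from Theorem 1. Let $W^n$ be an independent centered Gaussian autoregression with the same coefficients and noise variances. For $\eta>0$, the sum $Z^n+\eta W^n$ is a finite-order autoregression with graph $G$. Its noise coordinates have nonzero fourth cumulants, so it belongs to the null hypothesis.

Restrict all processes to times $1,\dots,T$. The covariance of $W^n$ tends to that of $X$, which is nonsingular because $X$ has a density. Thus $W^n$ converges in total variation to a nondegenerate Gaussian vector $W$, which we take independent of the rest.

The density of $\eta W$ is bounded and continuous. So the density of $Z^n+\eta W$ converges pointwise to that of $X+\eta W$. By Scheffé's lemma, $Z^n+\eta W^n\to X+\eta W$ in total variation. As $\eta\to0$, continuity of translation in $L^1$ gives $X+\eta W\to X$ in total variation.

The law of the sample is therefore a total variation limit of null laws, and its rejection probability is at most $\alpha$. ∎
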